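# The price of instance optimality in operator norm for k-body Hamiltonians

Claude

*Autonomous unpublished manuscript*

Sparse recovery allows one to learn a many-body Hamiltonian from far fewer measurements than it has candidate terms [1–3]. Since real devices are never exactly sparse, it matters how the reconstruction compares with the best sparse model. Schreiber and Eisert [1] recently gave a protocol that is instance optimal in the ℓ₂ norm of the Pauli coefficients. From Õ(s) eigenvalue differences, it returns an estimate almost as accurate as the best s-term model.

The ℓ₂ norm, however, governs the dynamics of typical states. Predictions for *every* input state are governed by the operator norm ‖·‖ [4], and the two can differ greatly. The weak crosstalk $n^{-2}\sum_{i<j}Z_iZ_j$ has ℓ₂ norm of order 1/n, but it shifts the energy of the all-zero state by a constant. We therefore ask how many measurements are needed for a guarantee of the form

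$$\|H-\hat H\|\le \alpha\,\sigma_s(H),\qquad \sigma_s(H)=\min_{G\ s\text{-sparse}}\|H-G\|. \tag{1}$$

Existing results do not settle this. The guarantee of Ref. [1] implies Eq. (1) with α = O(√s). The operator-norm learner of Ref. [4] is for exactly sparse Hamiltonians, and the spectral-norm lower bounds of Ref. [5] concern dense ones. The theory of sparse recovery in general norms [6] requires the norm to have a short linear sketch, which the operator norm lacks.

**Our contribution.** Fix the body order k ≥ 2. For α ≥ 4 and n ≥ s qubits, we show that the optimal number of nonadaptive linear measurements for Eq. (1) is

$$m=\tilde\Theta\big(s+s^k/\alpha^{2k+2}\big). \tag{2}$$

Here the tilde hides logarithmic factors, including log n. The upper bound uses the eigenvalue differences of Ref. [1] and an exhaustive-search decoder, while the lower bound holds for all linear measurements and all decoders. A constant factor thus costs $\tilde\Theta(s^k)$ measurements. With Õ(s) measurements the best factor is $\tilde\Theta(s^{(k-1)/(2k+2)})$, which is $s^{1/6}$ for two-body interactions.

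For models with at most d terms per qubit, we give a polynomial-time decoder that attains the factor O(√d) from O(dn log n) eigenvalue differences. One fixed design works for all k-body Hamiltonians at once, which is impossible in ℓ₂. Improving the factor to a small multiple of √d requires $\Omega(n^k/d)$ nonadaptive linear measurements.

Finally, our upper bound reaches every factor above 3. For k ≥ 3 and large s, no quantum protocol with s-sparse output can go below 3 without an evolution time that grows at least linearly in n.

**I. Setting and access model.** All Hamiltonians are real combinations $F=\sum_PF_PP$ of the $N=O(n^k)$ non-identity Pauli strings of weight at most k. We assume s ≤ N. Constants c, C > 0 depend only on k and may change between occurrences. We write ‖F‖₁ and ‖F‖₂ for the coefficient norms, so that ‖F‖₂ ≤ ‖F‖ ≤ ‖F‖₁. In set relations, P stands for its support.

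For a set J of qubits, $F|_J$ collects the terms with P ⊆ J. This is a normalized partial trace, so $\|F|_J\|\le\|F\|$. For a set A, $F^A$ collects the terms with |P∩A| odd, and $F^v=F^{\{v\}}$.

Let ω be a product of single-qubit Pauli eigenstates, and put F(ω) = ⟨ω|F|ω⟩. If $\omega^A$ denotes ω with the eigenstates on A flipped, then

$$H^A(\omega)=\tfrac12\big(H(\omega)-H(\omega^A)\big). \tag{3}$$

We call this number a *gap*. In the notation of Ref. [1], it equals $(\Delta_b-\Delta_{b+1_A})/2$ in the sector containing ω. Given an a priori bound on ‖H‖, phase estimation with a GHZ-type probe determines it to accuracy ν in evolution time Õ(1/ν) [2]. We assume that every gap is reported with error at most a known ν ≥ 0.

For uniformly random ω, the functions P(ω) are orthogonal, with $\mathbb E P(\omega)^2=3^{-|P|}$. Define the strength of qubit v by $r_v(F)=\|F^v\|_2$. The following facts are essentially known [8–11].

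**Lemma 1.** *Every Hamiltonian F satisfies:*

(a) $\mathbb EF(\omega)^4\le C(\mathbb EF(\omega)^2)^2$ *and* $\Pr[|F(\omega)|\ge c\|F\|_2]\ge c$.

(b) $\|F\|\le C\max_\omega|F(\omega)|$.

(c) $\sum_v|F^v(\omega)|\le2k^2\|F\|$ *for every ω, and* $\sum_vr_v(F)\le C\|F\|$.

*Proof.* The first part of (a) is hypercontractivity for degree-k functions of independent six-valued variables [8]. The second follows by the Paley–Zygmund inequality.

Write the state of qubit v in ω as $(I+Q_v)/2$, with $Q_v$ a signed Pauli matrix. Then

$$\sum_Pt^{|P|}F_PP=\mathbb E\Big[F(\omega)\bigotimes_v(I+3tQ_v)\Big].$$

For t ∈ [0,1/3], the tensor products are positive semidefinite with mean I, so the left side has norm at most max|F(ω)|. It is a polynomial of degree at most k in t, and Lagrange interpolation to t = 1 gives (b).

For (c), put each qubit of a set S into the state $(I+tQ_v)/2$ and leave the others as in ω. The energy g(t) has degree at most k and is bounded by ‖F‖ on [−1,1]. Markov's polynomial inequality gives $|\sum_{v\in S}F^v(\omega)|=|g'(1)|\le k^2\|F\|$. Apply this to the positive and negative summands separately. Averaging over ω and using (a) gives the last claim. ∎

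Order the strengths as τ₁ ≥ τ₂ ≥ … and let $t_j(F)=(\sum_{i\ge j}\tau_i^2)^{1/2}$. Lemma 1(c) and the triangle inequality give

$$t_j(F)\le C\|F\|/\sqrt j,\qquad t_{2j}(F+F')\le t_j(F)+t_j(F'). \tag{4}$$

The function t₁ is itself subadditive.

**II. A multiscale measurement primitive.** The probes of Ref. [1] involve about half of the qubits. We use all dyadic densities, as is common in sparse recovery [12]. A *probe of scale j* consists of a uniform ω and an independent set A that contains each qubit independently with probability p = 1/(2j). Such a probe responds to the tail $t_j$.

**Lemma 2.** *For a probe of scale j and every F,*

$$\mathbb E|F^A(\omega)|\le C\|F\|/j,\qquad \Pr\big[|F^A(\omega)|\ge c\,t_j(F)/\sqrt j\,\big]\ge c.$$

*Proof.* Given A, we have $\mathbb E_\omega|F^A(\omega)|\le\|F^A\|_2\le\sum_{v\in A}r_v(F)$. Lemma 1(c) gives the first bound.

For the second, let $\theta=t_j^2/j>0$. Draw a set A⁺ at rate 1/j, and obtain A by keeping each of its elements with probability 1/2. Put $X=\sum_{v\in A^+}\min(r_v^2,\theta)$.

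We have 𝔼X ≥ θ. Indeed, if $\tau_j^2\ge\theta$, the j strongest qubits contribute θ, and otherwise the qubits of rank at least j do. Also Var X ≤ θ𝔼X ≤ (𝔼X)², so X ≥ θ/2 with probability at least 1/8.

On this event, the terms meeting A⁺ have squared ℓ₂ norm at least θ/(2k). Each has odd overlap with A with probability 1/2. Hence $\|F^A\|_2^2\ge\theta/(8k)$ with conditional probability at least 1/3. Now apply Lemma 1(a). ∎

**III. Coarse fit and energy estimation.** The algorithm first fits a coarse sparse model. It then estimates the energy of the residual on product states of a few qubits. Fix 0 < α ≤ √s, a failure probability ζ < 1/2, and a large constant K to be chosen last. Let q be the least power of two with $q\ge\min\{ks,Ks/\alpha^2\}$, and put

$$B=\lceil Kq^{k-1}/\alpha^2\rceil .$$

The scales are j = 1, 2, 4, …, q. Since q ≤ 2ks, there are O(log 2s) of them, and the constants in this section do not depend on K.

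We draw two independent batches of probes, both before any measurement. As in Ref. [1], the errors in the first batch must not depend on the random choices for the second. For the analysis, write H = G + E with G s-sparse and ‖E‖ = σ_s(H). Set

$$\delta=\|E\|+q\sqrt B\,\nu .$$

The first batch has m₁ = ⌈Cs log(n/ζ)⌉ probes at each scale, with reported gaps $y_i$. Let G₁ minimize

$$\max_j\ \frac j{m_1}\sum_{i\text{ of scale }j}\big|y_i-G_1^{A_i}(\omega_i)\big| \tag{5}$$

over s-sparse Hamiltonians, and put R = H − G₁.

**Lemma 3.** *With probability at least 1 − ζ/2, every scale j satisfies $t_j(G-G_1)\le C_1\delta/\sqrt j$ and $t_j(R)\le C\delta/\sqrt j$.*

*Proof.* We use the small-ball method [13]. At scale j, the variables $|E^{A_i}(\omega_i)|$ are at most ‖E‖ and have mean at most C‖E‖/j. Since j ≤ 2ks, a Chernoff bound shows that their average is at most C‖E‖/j at every scale, except with probability ζ/4. The objective (5) is then at most Cδ at G, and hence also at G₁.

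Now consider the events $\{|F^A(\omega)|\ge\theta\}$, with F ranging over 2s-sparse Hamiltonians and θ over the reals. For a fixed support, each is a union of two halfspaces in 2s linear features. There are at most $N^{2s}$ supports, so the class has VC dimension O(s log n). By the VC inequality and Lemma 2, except with probability ζ/4,

$$\frac1{m_1}\sum_{i\text{ of scale }j}|F^{A_i}(\omega_i)|\ge c\,t_j(F)/\sqrt j$$

holds at all scales and for all 2s-sparse F. Taking F = G − G₁ proves the first claim. The second follows from R = E + (G − G₁) and Eq. (4). ∎

Condition on this event. Let $W_j$ consist of the j − 1 strongest qubits of R, or of all qubits if there are fewer. These sets are nested, and the algorithm does not know them.

A *test of scale j* consists of sets W ⊆ J with |J| ≤ 4j, together with a product ψ of Pauli eigenstates on J. Its value is

$$\Lambda(F)=(F|_J-F|_W)(\psi).$$

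There are at most $(13n)^{4j}$ such tests. The second batch contains ⌈Cj log(n/ζ)⌉ groups of B probes at each scale j.

**Lemma 4.** *From the second batch one can compute an estimate $\hat\Lambda$ for every test such that, with probability at least 1 − ζ/2,*

$$|\hat\Lambda-\Lambda(R)|\le C_2\,\delta\sqrt{j^{k-1}/B} \tag{6}$$

*for every scale j and every test of that scale with $W\supseteq W_j$.*

*Proof.* Fix a test. For P ⊆ J with P ⊄ W, let

$$\pi_P=\Pr[A\cap W=\emptyset,\ |P\cap A|\text{ odd}].$$

Considering the event A∩J = {v} for one v ∈ P∖W gives $\pi_P\ge p(1-p)^{4j}\ge1/(32j)$. Define

$$\Phi=\sum_{P\subseteq J,\ P\not\subseteq W}\frac{3^{|P|}P(\psi)}{\pi_P}\,P,\qquad w=\mathbf 1[A\cap W=\emptyset]\,\Phi^A(\omega).$$

Orthogonality gives $\mathbb E[wR^A(\omega)]=\Lambda(R)$.

The coefficients of Φ are at most Cj in modulus, and at most $Cj^{k-1}|A\cap J|$ of its terms meet A. Therefore $\mathbb E_\omega w^2\le Cj^{k+1}|A\cap J|$ and $\mathbb Ew^2\le Cj^{k+1}$.

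The indicator in w discards every probe that touches W. By Cauchy–Schwarz and Lemma 1(a),

$$\mathbb E_\omega\big(wR^A(\omega)\big)^2\le Cj^{k+1}|A\cap J|\sum_{v\in A\setminus W}r_v(R)^2 .$$

Moreover, $\mathbb E[|A\cap J|\,\mathbf 1[v\in A]]\le p(1+p|J|)\le3p$. If $W\supseteq W_j$, Lemma 3 now yields

$$\mathbb E\big(wR^A(\omega)\big)^2\le Cj^k\,t_j(R)^2\le Cj^{k-1}\delta^2 .$$

Within each group, average $w_i\,(y_i-G_1^{A_i}(\omega_i))$. By the Chebyshev and Markov inequalities, with probability at least 9/10 both of the following hold:

- The noiseless average is within $C\delta\sqrt{j^{k-1}/B}$ of Λ(R).
- The average of $|w_i|$ is at most $Cj^{(k+1)/2}$.

The measurement errors then add at most $C\nu j^{(k+1)/2}\le C\delta\sqrt{j^{k-1}/B}$. Let $\hat\Lambda$ be the median over the groups [14]. Its failure probability is exponentially small in the number of groups, which permits a union bound over all tests and scales. ∎

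**IV. Recovery guarantee for sparse models.** The decoder searches for a sparse model with the smallest remainder that explains the data, in the manner of a minimum-distance estimator [15]. For an s-sparse G′ and any Hamiltonian E′, put $\delta'=\|E'\|+q\sqrt B\nu$. Call the pair (G′, E′) *admissible* if it satisfies two conditions:

1. $t_q(G'-G_1)\le C_1\delta'/\sqrt q$.
2. There are nested sets $W_j'$ with $|W'_j|<j$ such that every test of scale j with $W\supseteq W_j'$ satisfies $|\hat\Lambda-\Lambda(G'+E'-G_1)|\le C_2\delta'\sqrt{j^{k-1}/B}$.

The output is $\hat H=G'$ for an admissible pair that minimizes ‖E′‖.

**Theorem 1 (Operator-norm recovery).** *Let 0 < α ≤ √s. The algorithm measures*

$$m=O\big((s\log2s+s^k\alpha^{-2k-2})\log(n/\zeta)\big)$$

*nonadaptively chosen gaps. For each k-body H, with probability at least 1 − ζ, it returns an s-sparse $\hat H$ with*

$$\|H-\hat H\|\le(3+\alpha)\,\sigma_s(H)+Cs^{(k+1)/2}\nu . \tag{7}$$

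*Proof.* The batches contain O(m₁ log 2s) and O(qB log(n/ζ)) probes. Since $qB\le q+Kq^k/\alpha^2$, the bound on m follows.

By Lemmas 3 and 4, the pair (G, E) is admissible. Let (G′, E′) be any admissible pair with ‖E′‖ ≤ ‖E‖, so that δ′ ≤ δ. Put F = G − G′. We bound F separately outside and inside a set of at most 4q qubits.

If q ≥ ks, let J₀ contain the at most 2q qubits on which F acts. Otherwise q ≥ Ks/α², and we let J₀ consist of the 2q − 1 strongest qubits of F. In that case, Lemma 3, condition 1 and Eq. (4) give $t_{2q}(F)\le2C_1\delta/\sqrt q$. Since F is 2s-sparse, in both cases every J ⊇ J₀ satisfies

$$\|F-F|_J\|\le\sqrt{2s}\,\|F-F|_J\|_2\le C\alpha\delta/\sqrt K . \tag{8}$$

Put $U_j=W_j\cup W_j'$ at each scale, and $J=U_{2q}=U_q\cup J_0$. Then U₁ is empty and $|U_{2j}|\le4j$. For every ψ, the test $(U_j,U_{2j},\psi)$ is covered by both Eq. (6) and condition 2. So its value on X = H − G′ − E′ is at most $2C_2\delta\sqrt{j^{k-1}/B}$ in modulus.

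These values telescope to $X|_J(\psi)$, and their bounds grow geometrically because k ≥ 2. Lemma 1(b) gives

$$\|X|_J\|\le C\delta\sqrt{q^{k-1}/B}\le C\alpha\delta/\sqrt K .$$

Since F = X − E + E′, we obtain $\|F|_J\|\le2\|E\|+C\alpha\delta/\sqrt K$. Together with Eq. (8), and for K large enough,

$$\|H-G'\|\le\|E\|+\|F\|\le3\|E\|+\alpha\delta .$$

In particular, these pairs form a compact set, so a minimizer exists. Finally, $\alpha q\sqrt B\le\alpha q+\sqrt Kq^{(k+1)/2}\le Cs^{(k+1)/2}$. ∎

Keeping the s largest coefficients is polynomially worse than this, even when H is known exactly. Take k groups of u qubits and put random signs on the $u^k$ products that contain one Z from each group. Hoeffding's inequality and a union bound show that typically $\|H\|=O(u^{(k+1)/2})$, while about half of the signs are positive. Let s be their number, and enlarge the positive coefficients slightly. Truncation then leaves exactly the negative terms, whose sum has norm Θ(s). It therefore loses a factor $\Omega(s^{(k-1)/2k})$, which is $s^{1/4}$ for k = 2.

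**V. A matching lower bound.** A *linear scheme* draws an m-row matrix independently of H, observes its exact product with the coefficient vector, and applies an arbitrary decoder. The output need not be sparse. Say that a Hamiltonian has *degree* at most d if each qubit lies in at most d of its terms. Let $\kappa_d(H)$ be the operator-norm distance from H to that class.

**Theorem 2 (Measurement lower bounds).** *Let α ≥ 1, and consider linear schemes that succeed with probability at least 2/3 for each H.*

(a) *If n ≥ s, achieving $\|H-\hat H\|\le\alpha\sigma_s(H)$ requires $m=\Omega(s+s^k/\alpha^{2k+2})$.*

(b) *If n ≥ 50k and α ≤ √d/(128k), achieving $\|H-\hat H\|\le\alpha\kappa_d(H)$ requires $m=\Omega(n^k/\alpha^2)$.*

The proof combines two known phenomena. Dense interactions can have good sparsifiers [17], and a rank-one signal in Gaussian noise is hard to sketch [12, 16]. A scheme obeying Eq. (1) must recover such a signal, because the signal is nearly sparse in operator norm.

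*Proof.* Take disjoint groups V₁, …, V_k of u ≥ 50 qubits each, and put $D=u^k$. For $x\in\{\pm1\}^{ku}$, define

$$S_x=\prod_{a=1}^k\Big(\frac1u\sum_{v\in V_a}x_vZ_v\Big).$$

*Sparsification.* Draw d independent uniform perfect matchings of the complete k-partite hypergraph, each specified by k random permutations. Let $G_x$ be the average of $\prod_{v\in e}x_vZ_v$ over their du edges e. It has degree at most d, at most du terms, and mean $S_x$.

A transposition in one permutation changes any diagonal entry by at most 4/(du). By Azuma's inequality, that entry deviates from its mean by more than t with probability at most $2e^{-t^2du/(32k)}$. A union bound over the $2^{ku}$ entries gives a choice with

$$\|S_x-G_x\|\le8k/\sqrt d\le1/(16\alpha), \tag{9}$$

provided that α ≤ √d/(128k).

*Separation.* Evaluating on the state with $Z_v=x_v$ gives $\|S_x-S_y\|\ge1-|u^{-1}\sum_{v\in V_1}x_vy_v|$. By Hoeffding's inequality, any fixed operator is therefore within 1/4 of $S_x$ for at most a fraction $2e^{-u/8}$ of all x.

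*Information.* Let x be uniform and $H=S_x+E$. Here E has independent centered Gaussian coefficients on the D terms of $S_x$, with standard deviation $\eta=1/(32\alpha\sqrt{kuD})$. A union bound over diagonal entries gives ‖E‖ ≤ 1/(16α) with probability at least 0.99. If the scheme achieves $\|H-\hat H\|\le\alpha\|H-G_x\|$ with probability 2/3, then $\|\hat H-S_x\|\le1/4$ with probability at least 0.6.

Condition on the matrix. By Fano's inequality, the mutual information $\mathcal I$ between x and the data satisfies

$$\mathcal I\ge0.6\,(u/8-\ln2)-\ln2\ge u/20 .$$

On the other hand, the data are a function of ΠH, for an orthogonal projection Π of rank at most m on these D coefficients. The coefficients of $S_x$ are uncorrelated and equal to ±1/D. Comparison with the law of ΠE gives

$$\mathcal I\le\frac{\mathbb E\|\Pi S_x\|_2^2}{2\eta^2}\le\frac{512k\alpha^2u\,m}{D}.$$

Thus $m=\Omega(u^k/\alpha^2)$.

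For (b), take u = ⌊n/k⌋. For (a), take d = ⌈(128kα)²⌉ and u = ⌊s/d⌋. We also have m ≥ s, because Gaussian coefficients on a fixed support of size s must be recovered exactly. This covers the remaining case u < 50, in which $s^k/\alpha^{2k+2}=O(1)$. ∎

Theorems 1 and 2(a) prove Eq. (2).

**VI. From sparse to bounded-degree models.** The threshold √d in Theorem 2(b) is attained with single-qubit probes and an efficient decoder.

**Theorem 3 (Uniform recovery).** *There is a fixed list of L = O(d log n) product states $\omega_l$ with the following property. Given the nL gaps $H^v(\omega_l)$, with arbitrary errors of size at most ν, a polynomial-time decoder returns, for every k-body H, an estimate $\hat H$ of degree at most d with*

$$\|H-\hat H\|\le C\sqrt d\,\big(\kappa_d(H)+n\nu\big).$$

*A uniformly random list has this property with probability at least 1 − 1/n.*

*Proof.* We first derive a robust null space property, along the lines of Ref. [18]. Write $|F|_L=L^{-1}\sum_l|F(\omega_l)|$. Since |P(ω)| ≤ 1, symmetrization, contraction and McDiarmid's inequality show that, with probability at least 1 − 1/n,

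$$\sup_{\|F\|_1\le1}\big|\,|F|_L-\mathbb E|F(\omega)|\,\big|\le C\sqrt{(\log n)/L}.$$

Lemma 1(a) gives 𝔼|F(ω)| ≥ c‖F‖₂. Take L = ⌈Cd log n⌉ and λ = C√d. Then every F and every set $\mathcal S$ of at most d terms satisfy

$$\sum_{P\in\mathcal S}|F_P|\le\sqrt d\,\|F\|_2\le\tfrac14\|F\|_1+\lambda|F|_L . \tag{10}$$

For each qubit v, let $e_v(z)=L^{-1}\sum_l|z(\omega_l)-y_{v,l}|$, where $y_{v,l}$ are the reported gaps. Minimize $\|z\|_1+2\lambda e_v(z)$ over Hamiltonians z whose terms all act on v. This is a linear program.

Write H = G + E with G of degree at most d and ‖E‖ = κ_d(H). Let $\mathcal S$ be the support of $G^v$ and put $F=z-G^v$. Optimality of z and Eq. (10) give

$$\|F\|_1\le2\sum_{P\in\mathcal S}|F_P|+2\lambda\big(e_v(G^v)-e_v(z)\big)\le\tfrac12\|F\|_1+4\lambda e_v(G^v).$$

Let $z^{(v)}$ retain the d largest terms of z. This at most doubles the error, so $\|z^{(v)}-G^v\|_1\le16\lambda e_v(G^v)$.

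Define $\hat H_P$ as the value of smallest modulus among the $z^{(v)}_P$ with v ∈ P. Then $\hat H$ has degree at most d, and

$$\|\hat H-G\|_1\le16\lambda\sum_ve_v(G^v)\le16\lambda\big(2k^2\|E\|+n\nu\big).$$

The last step is the pointwise bound in Lemma 1(c), which holds for every E. ∎

In ℓ₂, any uniform constant-factor guarantee needs Ω(N) linear measurements, even relative to 1-sparse models [7]. The operator norm avoids this obstruction because it controls the sum of the local fields in every product state.

If a for-each guarantee suffices, one can instead run the decoder of Ref. [1] on each $H^v$. With exact gaps, its stated guarantee gives O(d)-sparse estimates with ℓ₁ error $O(\sqrt d\,r_v(E))$ relative to $G^v$. Lemma 1(c) then yields the same factor O(√d), in decoding time Õ(dn).

**VII. Resource requirements.** For an additive error ε, Theorem 1 uses total evolution time $\tilde O(ms^{(k+1)/2}/\epsilon)$, which is Heisenberg limited and polylogarithmic in n. Its classical search is not efficient. The next result applies to all quantum protocols, including those with ancillas, arbitrary controls and adaptivity.

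**Theorem 4 (Limits for arbitrary protocols).** *Suppose that a protocol with total evolution time at most T achieves $\|H-\hat H\|\le\alpha\sigma_s(H)+\epsilon$ with probability at least 2/3 for each k-body H.*

(a) *If n ≥ s and 1 ≤ α ≤ c√s, then $T=\Omega((s/\alpha^2)^{k/2}/\epsilon)$.*

(b) *Let k ≥ 3, γ ∈ (0,1), s ≥ C/γ and n ≥ Cs/γ. If α = 3 − γ and the output is s-sparse, then T = Ω(γn/ε).*

*Proof.* We use the hybrid argument [19]. Let Y be a random perturbation with $\mathbb EY^2\preceq\beta^2I$. Purify the protocol and apply Duhamel's formula. The output distributions under H₀ and H₀ + Y then have expected total variation distance at most βT.

For (a), take H₀ = 0 and $Y=16\epsilon S_x$, with d and u as in the proof of Theorem 2(a). By Eq. (9), success places $\hat H/(16\epsilon)$ within 1/8 of $S_x$. Under H₀, this has probability at most $2e^{-u/8}<0.01$. Since $\mathbb ES_x^2=u^{-k}I$, the bound follows.

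For (b), put h = 4ε/γ and $H_0=h\sum_{i\le s+1}Z_i$. Call the remaining n′ ≥ n/2 qubits the bath, and let $M_x=\frac1{n'}\sum_vx_vZ_v$ act on them. Take $Y=-2hZ_iM_x^2$, with i ≤ s + 1 and x uniform. Then $\mathbb EY^2\preceq12h^2I/n'^2$. Also σ_s(H₀ + Y) ≤ h, because $H_0-hZ_i$ is s-sparse and $\|I-2M_x^2\|\le1$.

Fix an s-sparse output. It touches at most ks bath qubits. Take the expectation over the bath with these qubits maximally mixed and $Z_v=x_v$ on the others, so that $\langle M_x^2\rangle\ge1-2ks/n'$. With $U=(H_0-\hat H|_{\{1,\dots,s+1\}})/h$, success implies

$$\|U-2Z_i\|\le3-3\gamma/4+4ks/n'\le3-\gamma/2 .$$

In particular, ‖U‖ ≤ 5. Let $a_i$ be the coefficient of $Z_i$ in U. By sparsity, some $a_j$ equals 1. For i ≠ j, restricting to these two qubits and comparing opposite computational basis states gives $\|U-2Z_i\|\ge1+|a_i-2|$. Success therefore requires i = j or $|a_i|\ge\gamma/2$.

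Lemma 1(c) gives $\sum_i|a_i|\le C$, so a fixed output succeeds for at most O(1/γ) values of i. For s ≥ C/γ, the success probability under H₀ is thus at most 1/3. Hence βT ≥ 1/3. ∎

Exactly s-sparse Hamiltonians can be learned in operator norm in time $\tilde O(s^{3/2}/\epsilon)$ [2]. For k ≥ 4, part (a) shows that constant-factor robustness makes the task polynomially harder for every protocol. Part (b) shows that, for k ≥ 3, the constant 3 in Eq. (7) cannot be lowered while keeping s-sparse output and a time polylogarithmic in n.

**VIII. Outlook.** We have determined the nonadaptive measurement cost of Eq. (1) up to logarithms. We do not know whether a polynomial-time decoder attains the trade-off (2), and Theorem 4(a) does not match the evolution time of our protocol. It also remains open whether outputs with many more than s terms can reach a factor below 3 at the same measurement cost.

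---

[1] F. J. Schreiber and J. Eisert, *Learning k-body Hamiltonians via sublinear-time sparse recovery*.

[2] M. Ma, S. T. Flammia, J. Preskill, and Y. Tong, arXiv:2410.18928 (2024).

[3] M. Shin and Y. Tong, arXiv:2609.26596 (2026).

[4] A. Abbas, N. Cerrato, F. Escudero Gutiérrez, D. Grinko, F. A. Mele, and P. Sinha, arXiv:2509.09813 (2025).

[5] Z. Chen, J. Li, and J. Slote, arXiv:2509.20665 (2025).

[6] A. Backurs, P. Indyk, E. Price, I. Razenshteyn, and D. P. Woodruff, arXiv:1504.01076 (2015).

[7] A. Cohen, W. Dahmen, and R. DeVore, J. Amer. Math. Soc. **22**, 211 (2009).

[8] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chap. 10.

[9] E. H. Lieb, Commun. Math. Phys. **31**, 327 (1973); S. Bravyi, D. Gosset, R. König, and K. Temme, J. Math. Phys. **60**, 032203 (2019).

[10] Y. Filmus, H. Hatami, N. Keller, and N. Lifshitz, Israel J. Math. **214**, 167 (2016).

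[11] H.-Y. Huang, S. Chen, and J. Preskill, PRX Quantum **4**, 040337 (2023).

[12] E. Price and D. P. Woodruff, arXiv:1110.4414 (2011).

[13] V. Koltchinskii and S. Mendelson, Int. Math. Res. Not. **2015**, 12991 (2015).

[14] G. Lugosi and S. Mendelson, Found. Comput. Math. **19**, 1145 (2019).

[15] Y. G. Yatracos, Ann. Statist. **13**, 768 (1985). For the analogous optimal factor 3 in density estimation, see O. Bousquet, D. Kane, and S. Moran, in *Proceedings of COLT* (2019).

[16] Y. Li and D. P. Woodruff, in *Proceedings of APPROX/RANDOM* (2016); P. Kacham and D. P. Woodruff, arXiv:2311.17281 (2023).

[17] A. Basu, J. Brakensiek, and A. Putterman, arXiv:2605.02211 (2026).

[18] S. Dirksen, G. Lecué, and H. Rauhut, IEEE Trans. Inf. Theory **64**, 5478 (2018).

[19] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, SIAM J. Comput. **26**, 1510 (1997); E. Farhi and S. Gutmann, Phys. Rev. A **57**, 2403 (1998).
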